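\documentclass[journal,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\tb}{\tau^{\bullet}}
\newcommand{\tl}{\underline{\theta}}
\newcommand{\tu}{\overline{\theta}}
\newcommand{\gb}{\overline{\gamma}}
\newcommand{\sgn}{\operatorname{sgn}}
\allowdisplaybreaks

\begin{document}
\title{Necessary and Sufficient Conditions for Finite Time Stability of Delayed Systems via Aperiodically Intermittent and Quantized Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Ma proved finite time stability (FnTSta) of delayed systems under a delay-free, quantized, aperiodically intermittent controller when every control span exceeds the delay bound. We replace this restriction by an exact condition. We consider the class of systems with a one-sided linear bound and finitely many right-continuous delays, bounded or not, with $t-\tau(t)\to\infty$. A condition on the delays and switching times alone is necessary and sufficient for global FnTSta of this class with preassigned nondecreasing gains. A uniform version gives global FnTSta with explicit constant gains, and fixed time stability with an adaptive gain. For period $T$, control width $\theta$ and constant positive delays, the condition is $0<\tau\bmod T<\theta$. Next, let one unknown $\mu$-Lipschitz delay range over $[4T,\tb]$, where $\tb\ge8T$, and let control spans be at most $\theta$ and rest spans at least $T-\theta$. One schedule handles all such delays if $\mu\tb\le\theta^2/(90T)$, and no schedule does if $\mu\tb\ge8\theta^2/T$. For small delays, the five inequalities of Liu and Ma are replaced by one, which is exact over the class of sector-bounded quantizers. An application to neural networks is included.
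\end{abstract}

\section{Introduction}
Finite time stability (FnTSta) asks that the state be exactly zero after a settling time \cite{BB}, and fixed time stability (FxTSta) asks that this time be independent of the initial state \cite{Pol}. Delays make both properties delicate, because a state that has reached zero can be pushed away again by its own past \cite{Mou,Efi}. When the control acts at all times, a sign term can absorb this push. Liu \cite{Liu} used this to obtain FnTSta with a delay-free controller, even for unbounded delays. Local criteria for memoryless controllers are given in \cite{Li}.

{\bf Temporal control.} Aperiodically intermittent control (AIC) switches the input off during rest spans, so nothing absorbs the delayed term there. Exponential stability under AIC was studied in \cite{LC}. Sufficient criteria for finite time synchronization (FnTSyn) of various delayed networks under intermittent control are given in \cite{Jing,Wu,Tang,Cheng}. A different line of work reaches zero in fixed time by putting artificial delays into a switched or periodic feedback \cite{ZMC,ZFW}.

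{\bf Spatial control.} Quantized control (QC) uses a discrete set of signal levels. Logarithmic quantizers satisfy a sector bound \cite{FX}, which is the only property needed below.

The closest result is Theorem 1 of Liu and Ma \cite{LM}, which combines AIC and QC in a delay-free controller. It gives FnTSta under five inequalities, provided that the delay bound $\tb$ is smaller than the shortest control span. Large delays, unbounded delays and FxTSta are left there as open problems. To our knowledge, the works above give no necessary and sufficient relation between the delays and the schedule. {\bf We ask exactly which delays this controller can overcome.} The contributions are as follows.

{\bf (1) An exact criterion is found.} For the class of systems in Section \ref{pre}, FnTSta can be achieved with preassigned gains if and only if certain chains of rest times terminate (Theorem \ref{main}). If the chains have a bounded number of points, explicit constant gains suffice (Theorem \ref{const}). The delays may be large or unbounded.

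{\bf (2) The small delay case is settled in the worst-case sense.} One inequality is necessary and sufficient over all schedules, delays and sector-bounded quantizers with given bounds (Theorem \ref{small}). It contains \cite[Theorem 1]{LM} and allows any positive sign gain.

{\bf (3) Large delays are handled by short control spans.} Periodic control with constant delays is characterized completely (Corollary \ref{pic}). For one unknown delay that is long compared with the spans, the admissible rate of variation is determined up to an absolute constant (Theorem \ref{rate}). For several bounded delays that vary slowly enough, any positive duty ratio suffices (Theorem \ref{nn}).

{\bf (4) An adaptive rule gives FxTSta} under a uniform chain condition, without using the delays or the system parameters (Theorem \ref{adapt}).

Section \ref{pre} gives the model and the basic lemmas. Section \ref{theory} contains the stability theorems, and Section \ref{app} treats neural networks. Examples and conclusions are in Sections \ref{ex} and \ref{con}.

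\section{Preliminaries}\label{pre}
We write $\|\cdot\|$ for the $\infty$-norm and $\langle x\rangle$ for the fractional part of $x$.

\begin{assumption}\label{a1}
An AIC is a sequence $0=t_0<t_1<\cdots$ with $t_{2k+1}-t_{2k}\ge\tl>0$ and $t_{2k+2}-t_{2k}\le\tu<\infty$.
\end{assumption}

The $k$-th window consists of the control time span (CTS) $[t_{2k},t_{2k+1}]$ and the rest time span (RTS) $(t_{2k+1},t_{2k+2})$. A \emph{rest time} is a point $s$ of an RTS, and $s^+$ denotes the right end of that RTS.

\begin{assumption}\label{a2}
The quantizer $q$ is a Borel function with $q(0)=0$ and $(1-\gb)v^2\le vq(v)\le(1+\gb)v^2$, where $0\le\gb<1$.
\end{assumption}

\begin{assumption}\label{a3}
The delays $\tau_1,\dots,\tau_N\ge0$ are right-continuous and locally bounded, and $h_l(t):=t-\tau_l(t)\to\infty$.
\end{assumption}

These assumptions hold throughout. The quantizers of \cite{LM} satisfy Assumption \ref{a2}. Right-continuity is used only to prove necessity; elsewhere measurability is enough.

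Fix $\alpha_1,\alpha_2>0$. Let $\mathcal F$ be the class of systems
\begin{align}\label{sys}
\dot e(t)=F\big(t,e(t),e(h_1(t)),\dots,e(h_N(t))\big)+u(t)
\end{align}
in $\mathbb R^n$, where $F$ is a Carath\'eodory function of at most linear growth in the states, and
\begin{align}\label{one}
\sgn(x_i)F_i(t,x,y_1,\dots,y_N)\le\alpha_1\|x\|+\alpha_2\max_l\|y_l\|
\end{align}
whenever $|x_i|=\|x\|>0$. The class contains the system of \cite{LM},
\begin{align}\label{lm}
\dot e_i(t)=\alpha_1e_i(t)+\alpha_2e_i(t-\tau_i(t))+u_i(t),
\end{align}
and the scalar \emph{model system}
\begin{align}\label{model}
\dot e(t)=\alpha_1e(t)+\frac{\alpha_2}{N}\sum_{l=1}^Ne(h_l(t))+u(t).
\end{align}
Each coordinate of (\ref{lm}) is a model system with $N=1$.

The controller is $u=0$ on every RTS, and
\begin{align}\label{ctl}
u_i=-\sgn(q(e_i))\big(\alpha_3|q(e_i)|+\alpha_{4,k}\big)
\end{align}
on the $k$-th CTS. Here $\alpha_3\ge0$ and $0\le\alpha_{4,0}\le\alpha_{4,1}\le\cdots$. \emph{Constant gains} means $\alpha_{4,k}\equiv\alpha_4>0$, as in \cite{LM}. Solutions are taken in the Filippov sense \cite{Fil}. They exist for all forward time by the standard theory of differential inclusions, and our statements concern all of them.

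Put $H_k=\inf\{h_l(t):t\ge t_{2k},\,1\le l\le N\}$, so that $H_k\uparrow\infty$. A solution started at $t_{2k}$ has a continuous initial function on $[H_k,t_{2k}]$. It is also a solution started at every later $t_{2j}$. We say that it \emph{vanishes} if it is zero from some time on.

\begin{definition}
The system is FnTSta if the origin is Lyapunov stable and every solution started at $0$ vanishes. It is FxTSta if, in addition, all these solutions are zero after a common time. It is locally FnTSta from $t_{2k}$ if the origin is Lyapunov stable from $t_{2k}$ and all solutions started there with small enough initial functions vanish.
\end{definition}

The next definition describes how an error can survive. Once it enters an RTS, it lasts to the end of that RTS and for a short time $\delta$ beyond. A delay may then carry it into a later RTS.

\begin{definition}
Let $0<\delta\le\tl$. Rest times $s,s'$ form a \emph{link} $s\to s'$ if $s'>s^+$ and
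\begin{align}\label{link}
s<h_l(s')<s^++\delta\quad\text{for some }l.
\end{align}
A \emph{$\delta$-chain} with $m\ge1$ points is a sequence of rest times $s_1\to\cdots\to s_m$. It is \emph{rooted at $t_{2k}$} if $s_1>t_{2k}$ and $h_l(s_1)<t_{2k}+\delta$ for some $l$.
\end{definition}

We use the notation
\begin{align*}
&\alpha=\alpha_1+\alpha_2,\qquad\lambda=(1-\gb)\alpha_3-\alpha_1,\\
&G=e^{\alpha(\tu-\tl)},\qquad A_\delta=\alpha+1/\delta.
\end{align*}
For a solution started at $t_{2k_0}$, let $p=\|e\|$ and $M(t)=\max_{[H_{k_0},t]}p$. Almost everywhere (a.e.) on $\{p>0\}$ we have $\dot p=\sgn(e_i)\dot e_i$ for any maximizing index $i$. Hence, a.e.\ on this set,
\begin{align}
\dot p&\le-\lambda p+\alpha_2\max_lp(h_l)-\alpha_{4,k}&&\text{on the $k$-th CTS},\label{on}\\
\dot p&\le\alpha_1p+\alpha_2\max_lp(h_l)&&\text{on each RTS}.\label{off}
\end{align}
Note that $-\lambda\le\alpha_1$.

We use Gronwall's inequality in the following form. Let $z\ge0$ be continuous on $[H,b]$ and absolutely continuous on $[a,b]$. If $\dot z(t)\le\alpha\max_{[H,t]}z$ a.e.\ on $\{z>0\}\cap[a,b]$, then $z(t)\le e^{\alpha(t-a)}\max_{[H,a]}z$ on $[a,b]$. Indeed, $\dot z=0$ a.e.\ on $\{z=0\}$, so the usual integral inequality applies to the running maximum. In particular,
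\begin{align}\label{grow}
M(t)\le e^{\alpha(t-s)}M(s),\qquad t\ge s\ge t_{2k_0}.
\end{align}

\begin{lemma}\label{trace}
Let $b\ge c\ge0$. Suppose that, for $k_0\le j\le k$,
\begin{align}\label{T}
\begin{cases}
p\le\max\{p(t_{2j}),c\}&\text{on }[t_{2j},t_{2j+1}],\\
p\le c&\text{on }[t_{2j}+\delta,t_{2j+1}].
\end{cases}
\end{align}
If $t\in(t_{2k+1},t_{2k+2}]$ and $p(t)>G^mb$ for an integer $m\ge0$, then one of the following holds:

(a) a $\delta$-chain with $m+1$ points starts after $t_{2k_0}$ and ends in $(t_{2k+1},t)$;

(b) $M(t_{2k_0})>b$, and a $\delta$-chain rooted at $t_{2k_0}$ ends in $(t_{2k+1},t)$.
\end{lemma}

\begin{proof}
We use induction on $m$. For $m=0$, (a) is trivial. Let $m\ge1$ and $b'=G^{m-1}b\ge c$. There are $s\in(t_{2k+1},t)$ and $l$ such that $v=h_l(s)$ satisfies
\[
v<t_{2k+1},\qquad p(v)>b'.
\]
Otherwise, since $p(t_{2k+1})\le b'$, (\ref{off}) and Gronwall's inequality for $\max\{p,b'\}$ on $[t_{2k+1},t]$ would give $p(t)\le Gb'$.

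Case 1: $v<t_{2k_0}+\delta$. Then $s$ is a rooted chain with one point, and (\ref{T}) gives $M(t_{2k_0})>b'\ge b$. So (b) holds.

Case 2: $v\ge t_{2k_0}+\delta$. If $v$ is a rest time, put $t'=v$. If $v$ lies in a CTS, let $t'$ be the left end of that CTS. Then (\ref{T}) gives $v<t'+\delta$ and $p(t')>b'$. In both situations $t'\in(t_{2j+1},t_{2j+2}]$ for some $k_0\le j<k$, and $p(t')>b'$. Moreover, $s''\to s$ for every $s''\in(t_{2j+1},t')$. Apply the induction hypothesis at $t'$ and append $s$ to the resulting chain.
\end{proof}

\begin{lemma}\label{ext}
Suppose that all $\delta$-chains rooted at $t_{2k_0}$ lie before $t_{2k_1}$, where $k_1\ge k_0$, and that
\begin{align}\label{dom}
\alpha_{4,k}\ge A_\delta M(t_{2k})
\end{align}
for $k_0\le k\le k_1$. Then $e(t)=0$ for $t\ge t_{2k_1}+\delta$.
\end{lemma}

\begin{proof}
Consider a CTS where (\ref{dom}) holds, and put $B=M(t_{2k})$. By (\ref{on}), $\dot p\le\alpha(M-B)-B/\delta$ a.e.\ on $\{p>0\}$. Gronwall's inequality for $\max\{p-B,0\}$ shows that $M=B$ on this CTS. Thus $p$ decreases at rate at least $B/\delta$ while it is positive, and (\ref{T}) holds with $c=0$.

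Now let (\ref{dom}) hold for the windows $k_0,\dots,k$, where $k\ge k_1$. Apply Lemma \ref{trace} with $b=c=0$ and $m>k-k_0$. Alternative (a) is impossible because a chain has at most one point in each RTS. Alternative (b) is excluded by the choice of $k_1$. Hence $p=0$ on $[t_{2k}+\delta,t_{2k+2}]$, and $M(t_{2k+2})=M(t_{2k})$. Since the gains are nondecreasing, (\ref{dom}) holds for $k+1$. By induction this is so for all $k\ge k_1$. Finally, $p(t_{2k})=0$ for $k>k_1$, so (\ref{T}) gives $p=0$ on those CTSs too.
\end{proof}

Call a locally integrable input of (\ref{model}) \emph{damping} if $u=0$ on every RTS and $ue\le0$ a.e. This covers (\ref{ctl}) with any nonnegative gains, including adaptive ones.

\begin{lemma}\label{pos}
Let $e$ solve (\ref{model}) with a damping input and a positive initial function. Then $e\ge0$. If $e(h_l(s))>0$ for some $l$ at a rest time $s$ after the initial time, then $e>0$ on $(s,s^+]$.
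\end{lemma}

\begin{proof}
Where $e<0$ we have $u\ge0$. So Gronwall's inequality applies to $\max\{-e,0\}$ and shows that it is zero. By right-continuity, $e(h_l(\cdot))>0$ on an interval to the right of $s$. Variation of constants on $[s,s^+]$ gives the second claim.
\end{proof}

\section{FnTSta under AIC and QC using chains}\label{theory}
\subsection{FnTSta with arbitrary delays}

\begin{theorem}\label{main}
For a given AIC, quantizer and delays, the following are equivalent.

(i) For every $k$ there is $\delta\in(0,\tl]$ such that the $\delta$-chains rooted at $t_{2k}$ lie in a bounded set.

(ii) There is a preassigned sequence $(\alpha_{4,k})$ for which every system in $\mathcal F$ is FnTSta, for any $\alpha_3\ge0$.

(iii) For all constant gains, every system in $\mathcal F$ is locally FnTSta from every $t_{2k}$.

(iv) The model system (\ref{model}) is FnTSta for some $\alpha_3$ and some preassigned sequence $(\alpha_{4,k})$.

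Moreover, if (i) fails at $k$, then no solution of (\ref{model}) started at $t_{2k}$ with a positive initial function vanishes, whatever damping input is used.
\end{theorem}

\begin{proof}
{\bf Necessity of (i).} We first prove the last statement. Suppose that such a solution is zero on $[L,\infty)$. Only finitely many $j\ge k$ satisfy $e(t_{2j})>0$, and $k$ is one of them. Choose $\delta\in(0,\tl]$ such that $e>0$ on $[t_{2j},t_{2j}+\delta]$ for all these $j$.

Let $s_1\to\cdots\to s_m$ be a $\delta$-chain rooted at $t_{2k}$. Then $e(h_l(s_1))>0$ for some $l$. Lemma \ref{pos} and the choice of $\delta$ give $e>0$ on $(s_1,s_1^++\delta]$. By (\ref{link}) the argument repeats at $s_2,\dots,s_m$. Hence $s_m<L$, and (i) holds at $k$.

This proves (iii)$\Rightarrow$(i). For (iv)$\Rightarrow$(i), fix $k$ and start (\ref{model}) at $0$ with a constant initial function $B>0$. By Lemma \ref{pos},
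\[
\dot e\ge-(1+\gb)\alpha_3e-\alpha_{4,k}\quad\text{a.e.\ on }[0,t_{2k}].
\]
For large $B$, the solution is therefore positive up to $t_{2k}$. It vanishes by (iv), so (i) holds at $k$.

{\bf Sufficiency of (i).} For each $k$, take $\delta_k$ from (i) and $k'\ge k$ such that the $\delta_k$-chains rooted at $t_{2k}$ lie before $t_{2k'}$. Put
\[
c_k=(k+1)A_{\delta_k}e^{\alpha t_{2k'}},\qquad\alpha_{4,k}=\max_{j\le k}c_j.
\]
Consider a solution started at $0$ whose initial function has norm at most $k+1$. By (\ref{grow}), it satisfies (\ref{dom}) with $\delta=\delta_k$ in the windows $k,\dots,k'$. By Lemma \ref{ext} it is zero after $t_{2k'}+\delta_k$. In particular, all solutions with initial norm at most $1$ are zero after a common time, so (\ref{grow}) gives Lyapunov stability. This proves (ii), and (ii) implies (iv).

With constant gains, the same argument applies to solutions started at $t_{2k}$ with initial norm at most $\alpha_4e^{-\alpha t_{2k'}}/A_{\delta_k}$. This proves (iii).
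\end{proof}

Condition (i) does not involve $\alpha_1$, $\alpha_2$ or $q$. The gains constructed for (ii) depend on the delays and are unbounded. A uniform form of (i) allows constant gains.

\begin{theorem}\label{const}
Suppose that, for some $\delta\in(0,\tl]$, no $\delta$-chain has more than $m$ points. Consider any system in $\mathcal F$ with constant gains.

(a) Every solution that tends to zero vanishes.

(b) If $\lambda>0$ and
\begin{align}\label{gain}
\eta:=G^m\Big(e^{-\lambda\delta}+\frac{\alpha_2}{\lambda}\Big)<1,
\end{align}
then the system is FnTSta for every $\alpha_4>0$. Condition (\ref{gain}) holds for all large $\alpha_3$.
\end{theorem}

\begin{proof}
Since $h_l\to\infty$ and $s^+\le s+\tu$, the chains rooted at any given $t_{2k_0}$ lie in a bounded set.

(a) Choose $k_0$ with $A_\delta\sup_{t\ge H_{k_0}}p(t)\le\alpha_4$ and apply Lemma \ref{ext}.

(b) Fix $k_0\le k$ and let $B=M(t_{2k+2})$. On the $j$-th CTS, $k_0\le j\le k$, (\ref{on}) gives
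\[
p(t)\le e^{-\lambda(t-t_{2j})}p(t_{2j})+\big(1-e^{-\lambda(t-t_{2j})}\big)\frac{\alpha_2B}{\lambda}.
\]
So (\ref{T}) holds with $c=\eta G^{-m}B$. Take $b=\max\{c,M(t_{2k_0})\}$ in Lemma \ref{trace}. Neither alternative can occur, so $p\le G^mb$ on each $(t_{2j+1},t_{2j+2}]$. By (\ref{T}), the same bound holds on the CTSs. Thus $B\le\max\{\eta B,G^mM(t_{2k_0})\}$, which forces $B\le G^mM(t_{2k_0})$. This proves boundedness and Lyapunov stability.

Now let $B=\sup_{t\ge H_{k_0}}p(t)$, and use Lemma \ref{trace} with $b=c=\eta G^{-m}B$. On every RTS that lies beyond the chains rooted at $t_{2k_0}$, we get $p\le\eta B$. By (\ref{T}), this also holds on the next CTS. Therefore
\[
\limsup_{t\to\infty}p(t)\le\eta\sup_{t\ge H_{k_0}}p(t).
\]
Letting $k_0\to\infty$ shows that $p\to0$. Now (a) applies.
\end{proof}

\begin{remark}
Proving convergence first and extinction second follows the two-phases-method of \cite{Liu,LM}. The difference is that the second phase starts at a level proportional to $\alpha_4$ and follows individual chains. This removes the lower bound on $\alpha_4$ and the upper bound on the delays.
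\end{remark}

\subsection{Exact gain condition for bounded small delays}
Let $0<\tb<\tl<\tu$. Define $w$ by $w=1$ on $[-\tb,0]$ and
\begin{align}\label{w}
\dot w(t)=a(t)w(t)+\alpha_2\max_{[t-\tb,t]}w,
\end{align}
where $a=-\lambda$ on $[0,\tl]$ and $a=\alpha_1$ on $(\tl,\tu]$.

\begin{theorem}\label{small}
Fix $\gb$, $0<\tb<\tl<\tu$, and constant gains. Every system in $\mathcal F$ is FnTSta, for every AIC and quantizer with these bounds and all delays $\tau_l\le\tb$, if and only if
\begin{align}\label{exact}
w(\tu)\le1.
\end{align}
\end{theorem}

\begin{proof}
We use a comparison principle. A nonnegative subsolution of an equation of the form (\ref{w}) stays below a nonnegative supersolution if it does so initially. This is Gronwall's inequality for the positive part of their difference.

The function $w$ is positive and increases strictly on $[\tl,\tu]$. If $\lambda\le\alpha_2$, then $w=e^{(\alpha_2-\lambda)t}$ on $[0,\tl]$, so $w(\tu)>1$. If $\lambda>\alpha_2$, let $y$ solve $\dot y=-\lambda y+\alpha_2y(t-\tb)$ with initial function $1$. Its derivative starts at $\alpha_2-\lambda<0$ and solves the same equation with initial function $0$, so it stays negative. Hence $w=y$ on $[0,\tl]$, and $w$ decreases strictly there.

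{\bf Sufficiency.} Assume (\ref{exact}). Then $\lambda>\alpha_2$ and $w\le1$. Put $P_k=\max_{[t_{2k}-\tb,t_{2k}]}p$, extending the initial function by a constant if needed. Comparison with a constant gives $p\le P_k$ on the $k$-th CTS. A second comparison gives
\[
p(t)\le P_k\,w(t-t_{2k+1}+\tl),\quad t_{2k+1}-\tl\le t\le t_{2k+2}.
\]
Thus $p\le P_k$ on the whole window, and
\begin{align}\label{contract}
P_{k+1}\le\max\{w(\tl-\tb),w(\tu)\}P_k.
\end{align}
So $p\le P_0$ for all time, which is Lyapunov stability.

Let $P_0>0$. Since $\alpha_4\ge(\alpha_4/P_0)p$, we can repeat the argument with $\lambda+\alpha_4/P_0$ in place of $\lambda$. Let $\tilde w\le w$ be the corresponding solution of (\ref{w}). The difference $z=w-\tilde w$ satisfies $\dot z\ge-\lambda z+(\alpha_4/P_0)\tilde w$ on $[0,\tl]$ and $\dot z\ge0$ afterwards. Hence the factor in (\ref{contract}) becomes smaller than $1$, and $p\to0$.

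For $\delta=\tl-\tb$ there are no links, because a rest time $s'>s^+$ has $h_l(s')>s^++\tl-\tb$. Theorem \ref{const}(a) now gives FnTSta.

{\bf Necessity.} Let $w(\tu)>1$. By the shape of $w$, there is $t^*\in[0,\tu]$ such that the maximum in (\ref{w}) is attained at $\max\{t-\tb,0\}$ for $t<t^*$, and at $t$ for $t^*\le t<\tu$. Set $\tau(t)=\min\{t,\tb\}$ on $[0,t^*)$ and $\tau=0$ on $[t^*,\tu)$, and extend $\tau$ periodically.

Take (\ref{model}) with all delays equal to $\tau$, the schedule of period $\tu$ and control width $\tl$, and $q(v)=(1-\gb)v$. On each window, the closed loop is a linear equation that reads only values from that window, plus a forcing bounded by $\alpha_4$. Its unforced solution with initial value $1$ is $w$. Hence
\[
e(t_{2k+2})\ge w(\tu)e(t_{2k})-C,
\]
with $C$ independent of $k$ and of the solution. Solutions with $e(0)>C/(w(\tu)-1)$ are unbounded.
\end{proof}

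\begin{remark}
The first two of the five inequalities in \cite[Theorem 1]{LM} are $\lambda>\alpha_2$ and $\sigma(\tl-\tb)>\alpha(\tu-\tl)$, where $\sigma>0$ solves $\sigma=\lambda-\alpha_2e^{\sigma\tb}$. Halanay's comparison \cite{Hal} gives $w(t)\le e^{-\sigma t}$ on $[0,\tl]$. Hence $w(\tu)\le Ge^{-\sigma(\tl-\tb)}<1$. So Theorem \ref{small} contains that theorem, and its other three inequalities can be deleted. The necessity part concerns the whole sector in Assumption \ref{a2}, not one particular quantizer.
\end{remark}

\subsection{FnTSta with large delays}
We generate schedules from a measurable frequency $\omega$ on $\mathbb R$ with $1/\tu\le\omega\le\overline\omega$, and a number $\rho\in(0,1)$. Put $\varphi(t)=\int_0^t\omega$ and define
\begin{align}\label{phase}
\varphi(t_{2k})=k,\qquad\varphi(t_{2k+1})=k+\rho.
\end{align}
Assumption \ref{a1} holds with $\tl=\rho/\overline\omega$. For $0<\epsilon\le\rho/2$, let
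\[
\Gamma_\epsilon=[0,\rho-\epsilon]\cup\bigcup_{i\ge1}[i+\epsilon,i+\rho-\epsilon].
\]
Call $t$ \emph{good} if $D_l(t):=\varphi(t)-\varphi(h_l(t))\in\Gamma_\epsilon$ for every $l$.

\begin{lemma}\label{ph}
Let $\delta=\epsilon/\overline\omega$.

(a) A $\delta$-chain has fewer than $(1-\rho)/\epsilon$ consecutive links that end at good times.

(b) Suppose that all $\tau_l\le\tb$, and that every interval of length $P$ in $[0,\infty)$ contains a closed interval of good times of length $(\tb+\tu)/\epsilon$. Then no $\delta$-chain has more than $1+P/\tl$ points.
\end{lemma}

\begin{proof}
Let $s\to s'$ through the delay $l$. Write $\varphi(s)=k+y$ and $\varphi(h_l(s'))=k+z$ with $\rho<y<1$. By (\ref{link}), $y<z<1+\epsilon$.

(a) Since $\varphi(s')>k+1+\rho$, we have $D_l(s')>\rho-\epsilon$. If $s'$ is good, then $d=\langle D_l(s')\rangle\in[\epsilon,\rho-\epsilon]$. Now $\varphi(s')\equiv z+d\pmod1$ and $y+\epsilon<z+d<1+\rho$. As $s'$ is a rest time, $z+d<1$. So the link raises $\langle\varphi\rangle$ by more than $\epsilon$, while $\langle\varphi\rangle$ stays in $(\rho,1)$.

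(b) From $z-y<1$ we get $h_l(s')-s<\tu$, so $s'-s<\tb+\tu$. A chain spanning a time longer than $P$ crosses one of the good intervals. It then has at least $\lfloor1/\epsilon\rfloor>(1-\rho)/\epsilon$ consecutive links ending in that interval, contrary to (a). Since consecutive points are more than $\tl$ apart, the bound follows.
\end{proof}

\begin{corollary}\label{pic}
Let $t_{2k}=kT$ and $t_{2k+1}=kT+\theta$, where $0<\theta<T$, and let the delays be positive constants. There are constant gains that make every system in $\mathcal F$ FnTSta if and only if
\begin{align}\label{mod}
0<\tau_l\bmod T<\theta,\qquad l=1,\dots,N.
\end{align}
If (\ref{mod}) fails, no solution of (\ref{model}) started at $0$ with a positive initial function vanishes under any damping input.
\end{corollary}

\begin{proof}
Take $\omega=1/T$ and $\rho=\theta/T$. Under (\ref{mod}), all times are good for small $\epsilon$. Lemma \ref{ph}(a) and Theorem \ref{const} apply.

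Otherwise some $\tau_l=(j-1)T+d$, with an integer $j\ge1$ and $\theta\le d\le T$. Given $\delta$, choose
\[
\theta<y_1<y_2<\cdots<\min\{T,\theta+\delta\},
\]
and put $s_i=(i-1)jT+y_i$. Then $h_l(s_1)<\delta$, and
\[
h_l(s_{i+1})=s_i^++y_{i+1}-d\in(s_i,s_i^++\delta).
\]
So the chains rooted at $0$ are unbounded for every $\delta$. Apply Theorem \ref{main}.
\end{proof}

A periodic schedule must therefore be tuned to the delay. An aperiodic schedule can work for unknown delays, provided that they do not vary too quickly.

\begin{theorem}\label{rate}
Let $N=1$, $\theta,r>0$, $T=\theta+r$ and $\tb\ge8T$. Let $\mathcal S$ be the set of AICs whose CTSs have length at most $\theta$ and whose RTSs have length at least $r$. Let $\mathcal D_\mu$ be the set of $\mu$-Lipschitz delays with values in $[4T,\tb]$.

(a) If $\mu\tb\le\theta^2/(90T)$, then one AIC in $\mathcal S$ and one pair of constant gains make every system in $\mathcal F$ FnTSta for every delay in $\mathcal D_\mu$.

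(b) If $\mu\tb\ge8\theta^2/T$, then for every AIC in $\mathcal S$ there is a delay in $\mathcal D_\mu$ for which no solution of (\ref{model}) started at $0$ with a positive initial function vanishes under any damping input.
\end{theorem}

\begin{proof}
{\bf Part (a).} Rescale time so that $T=1$. We may take $\mu=\theta^2/(90\tb)$. Use (\ref{phase}) with
\[
\rho=\frac\theta2,\qquad\omega(t)=1-\frac12\Big\langle\frac tS\Big\rangle,\qquad S=\frac{\tb}{2\mu}.
\]
Since $1/2\le\omega\le1$, the CTSs are at most $\theta$ and the RTSs at least $1-\theta/2\ge r$. Also $\tu=2$. Put $\epsilon=\rho/3=\theta/6$, and write $D=D_1$ and $h=h_1$.

For $t\in I_j=[jS+\tb,(j+1)S]$, the interval $[h(t),t]$ lies in $[jS,(j+1)S]$, and $\omega$ varies by at most $\mu$ in its interior. Hence, a.e.\ on $I_j$,
\[
|\dot D|=|\omega(t)-\omega(h(t))+\omega(h(t))\dot\tau(t)|\le2\mu.
\]
With $\sigma_j=\tau(jS)$, the values at the ends of $I_j$ satisfy
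\begin{align*}
D(jS+\tb)&\ge(1-\mu)\tau(jS+\tb)\ge\sigma_j-2\mu\tb,\\
D((j+1)S)&\le\sigma_{j+1}/2+\mu\tb.
\end{align*}
If the first value exceeds the second by less than $7/6$, then
\[
\sigma_{j+1}>2\sigma_j-7/3-6\mu\tb>\sigma_j+1,
\]
because $\sigma_j\ge4$ and $\mu\tb\le1/90$. This cannot happen for $\lceil\tb\rceil$ consecutive values of $j$.

So among any $\lceil\tb\rceil$ consecutive intervals $I_j$, there is one on which $D$ drops by at least $7/6\ge1+\epsilon$. There $D$ crosses a whole interval $[i+\epsilon,i+2\epsilon]\subset\Gamma_\epsilon$. This gives an interval of good times of length at least
\[
\frac{\epsilon}{2\mu}=\frac{5\tb}{4\epsilon}\ge\frac{\tb+2}{\epsilon}.
\]
Lemma \ref{ph}(b) applies with $P=(\lceil\tb\rceil+1)S$. The resulting $\delta$ and $m$ do not depend on the delay, so Theorem \ref{const} proves (a).

{\bf Part (b).} We build $\tau$ in stages, with values in $[\tb-4\theta,\tb]\subset[4T,\tb]$. Call $x$ \emph{full} if the values of $\tau$ on $[0,x+r]$ force every solution in question to be positive on $(x,x+r]$. Start with $\tau=\tb$ on $[0,t_1+r]$. Here $h<0$, so $t_1$ is full by Lemma \ref{pos}.

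Suppose that $x_0$ is full and $\tau$ is defined up to $x_0+r$, with final value $\sigma$. Let $J=\lceil r/\theta\rceil$, so $J\ge T/(2\theta)$. For $1\le j\le J$, put
\[
\sigma_j=\sigma+j\Delta,\qquad x_j=x_{j-1}+\sigma_j.
\]
Let $\Delta$ range over $[0,2\theta/J]$ if $\sigma\le\tb-2\theta$, and over $[-2\theta/J,0]$ otherwise. Then all $\sigma_j\in[\tb-4\theta,\tb]$, and $x_J$ sweeps a closed interval of length $(J+1)\theta\ge T$. The set
\[
E=\bigcup_k[t_{2k+1},t_{2k+2}-r]
\]
has gaps of length at most $T$. We can therefore fix $\Delta$ with $x_J\in E$.

For $j=1,2,\dots$ in turn, set $\tau=\sigma_j$ on $[x_j,x_j+r]$ and interpolate linearly on $[x_{j-1}+r,x_j]$. The latter interval has length at least $\tb/2$. So the slope is at most
\[
\frac{4\theta}{J\tb}\le\frac{8\theta^2}{T\tb}\le\mu
\]
in absolute value.

At step $j$, assume that $e>0$ on $(x_{j-1},x_{j-1}+\ell)$, where $\ell=r-(j-1)\theta>0$. This is true for $j=1$. Then $e(h(s))>0$ for $s\in(x_j,x_j+\ell)$, and we apply Lemma \ref{pos} in three cases.

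Case 1: an RTS begins at some $x\in[x_j,x_j+\ell)$. Keep $\tau=\sigma_j$ up to $x+r$. Then $x$ is full, and the stage ends.

Case 2: Case 1 fails and $j=J$. Since $x_J\in E$, the point $x_J$ is full, and the stage ends.

Case 3: Case 1 fails and $j<J$. Then $\ell>\theta$. Every control time is followed within time $\theta$ by the beginning of an RTS, so $(x_j,x_j+\ell-\theta)$ consists of rest times. Hence $e>0$ there, which is the assumption for step $j+1$.

Each stage produces a full point at least $\tb/2$ later than the previous one. Thus $\tau$ is defined on $[0,\infty)$, belongs to $\mathcal D_\mu$, and keeps $e$ positive at arbitrarily large times.
\end{proof}

\begin{remark}
For long unknown delays, the decisive comparison is therefore between $\mu\tb$ and $\theta^2/T$. Since (\ref{lm}) is decoupled, part (a) also applies to it with a different delay from $\mathcal D_\mu$ in each coordinate.
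\end{remark}

\subsection{Adaptive FxTSta}
Let $\ell_k$ be the supremum of the times $s\in[0,t_{2k}]$ with $q(e(s))\ne0$, and let $\ell_k=0$ if there are none. Consider the rule
\begin{align}\label{rule}
\alpha_{4,k}=\ell_k\sup_{0\le s\le t_{2k}}\|q(e(s))\|.
\end{align}
It observes the quantized state in both kinds of span. It uses neither the delays nor $\alpha_1,\alpha_2$.

\begin{theorem}\label{adapt}
Suppose that Theorem \ref{main}(i) holds with the same $\delta$ for all $k$, as it does under the hypothesis of Theorem \ref{const}. Then, for any $\alpha_3\ge0$, rule (\ref{rule}) makes every system in $\mathcal F$ FxTSta. The gain is eventually constant along each solution.
\end{theorem}

\begin{proof}
The gains (\ref{rule}) are nondecreasing. Choose $k_0$ with $H_{k_0}\ge A_\delta/(1-\gb)$, and then $k_1$ as in Lemma \ref{ext}. Neither depends on the solution.

If $M(t_{2k_0})=0$, then $e=0$ after $t_{2k_0}$ by (\ref{grow}). Otherwise $\ell_k\ge H_{k_0}$ for all $k\ge k_0$, so
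\[
\alpha_{4,k}\ge H_{k_0}(1-\gb)M(t_{2k})\ge A_\delta M(t_{2k}).
\]
By Lemma \ref{ext}, $e=0$ after $t_{2k_1}+\delta$, and the gain then stops changing. Lyapunov stability follows from (\ref{grow}).
\end{proof}

\begin{remark}
Memory cannot be dispensed with. Take (\ref{model}) with one constant delay $\tau>0$ and a locally bounded feedback $u(t,e)$. Given a horizon $L$ and $b>0$, choose $B>b$ with $\alpha_2B>\sup\{|u(t,v)|:t\le L,\,|v|\le b\}$. If $e\ge B$ on $[t-\tau,t]$ and $t+\tau\le L$, then $\dot e>0$ a.e.\ on $[t,t+\tau]$ where $0<e<b$. So $e\ge b$ on $[t,t+\tau]$. Choosing such levels backwards gives solutions that stay positive for arbitrarily long times. Hence no such feedback yields FxTSta.
\end{remark}

\section{Finite time synchronization of neural networks with delays}\label{app}
Consider the master network
\begin{align}\label{master}
\dot x_i={}&-d_ix_i+\sum_{j=1}^na_{ij}f_j(x_j)\nonumber\\
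&+\sum_{j=1}^nb_{ij}g_j(x_j(t-\tau_{ij}(t)))+I_i,
\end{align}
where $f_j$ and $g_j$ have Lipschitz constants $L_f$ and $L_g$. The slave $y$ obeys the same equations with $u_i$ added. FnTSyn means that $e=y-x$ vanishes. The error system lies in $\mathcal F$ with $N=n^2$, for any positive numbers
\begin{align}\label{al}
\alpha_1&\ge\max_i\Big(-d_i+L_f\sum_j|a_{ij}|\Big),\nonumber\\
\alpha_2&\ge L_g\max_i\sum_j|b_{ij}|.
\end{align}
So the sufficiency results above apply. One schedule can also handle all the delays at once without knowing them.

\begin{theorem}\label{nn}
Let $N\ge1$, $\tb,\tu>0$ and $\rho\in(0,1)$. There are $\mu>0$ and an AIC, with windows of length at most $\tu$ and a fraction $\rho$ of each window controlled, that have the following property. For any $\alpha_1,\alpha_2,\gb$, one pair of constant gains makes every system in $\mathcal F$ FnTSta for all $\mu$-Lipschitz delays with values in $[0,\tb]$. In particular, for $N=n^2$, network (\ref{master}) and its slave achieve FnTSyn for all such delays.
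\end{theorem}

\begin{proof}
Fix $\omega_0>0$ with $\omega_0\tb<\rho$, and let $\xi\in K=[0,\tb]^N$. By Dirichlet's simultaneous approximation theorem, there are arbitrarily large integers $\nu$ with all $\nu\xi_l$ as close to integers as we wish. So some $\omega=\omega_0+\nu\ge1/\tu$ satisfies $0<\langle\omega\xi_l\rangle<\rho$ whenever $\xi_l>0$. For small $\epsilon$, the point $\xi$ is then interior, relative to $K$, to
\[
V(\omega,\epsilon)=\{\zeta\in K:\omega\zeta_l\in\Gamma_\epsilon\text{ for all }l\}.
\]
These sets grow as $\epsilon$ decreases. By compactness and the Lebesgue number lemma, there are $\omega_1,\dots,\omega_J\ge1/\tu$ and $\epsilon,\kappa>0$ such that every subset of $K$ of diameter at most $\kappa$ lies in some $V(\omega_j,\epsilon)$.

In (\ref{phase}), let $\omega(t)$ run cyclically through $\omega_1,\dots,\omega_J$. Hold each value for a whole number of windows, lasting at least $\tb+(\tb+\tu)/\epsilon$. Let $P_0$ be the length of a cycle, and put $\mu=\kappa/P_0$.

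During any cycle, the delay vector stays in one set $V(\omega_j,\epsilon)$. After the first $\tb$ time units of the block with frequency $\omega_j$, we have $D_l(t)=\omega_j\tau_l(t)$. So the rest of that block is good. Lemma \ref{ph}(b), with $P=2P_0$, and Theorem \ref{const} finish the proof.
\end{proof}

\section{Numerical examples}\label{ex}
We evaluate the criteria for the three-neuron network of \cite[Section V]{LM}. It has $\alpha_1=7.7$, $\alpha_2=0.06$ and $\gb=5/19$. The numbers below come from the formulas above, not from simulation.

{\bf Small delays.} In \cite{LM}, $\tl=0.7$, $\tu=1.1$ and $\tb=0.5$, and the theorem there requires $\alpha_3>222.45$ and $\alpha_4>34.98$. Take $\alpha_3=18$, so $\lambda\approx5.563$. As long as $w\le1$, the last term of (\ref{w}) is at most $\alpha_2$. Hence, on $[\tl,\tu]$,
\[
w\le e^{0.4\alpha_1}\Big(e^{-0.7\lambda}+\frac{\alpha_2}{\lambda}+\frac{\alpha_2}{\alpha_1}\Big)<0.85.
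\]
By Theorem \ref{small}, $\alpha_3=18$ and any $\alpha_4>0$ give FnTSyn.

{\bf Large delays.} Use period $1$ and control width $0.8$, so $G=e^{1.552}$. For any integer $\nu\ge0$, let
\[
\tau_{ij}(t)=\nu+0.4+0.1\sin((i+2j)t).
\]
All times are good for $\epsilon=0.3$, so Lemma \ref{ph}(a) gives $m=1$ with $\delta=0.3$. For $\alpha_3=18$, (\ref{gain}) gives $\eta<0.95$. The same gains thus work however large $\nu$ is.

{\bf Unbounded delays.} Keep this schedule and let every delay be $t/2+0.2$. With $\delta=0.2$, a link from the $k$-th RTS would end in $(2k+2,2k+2.8)$, which contains no rest time. So $m=1$, and $\alpha_3=22$ gives $\eta<0.9$ and FnTSyn.

For the delay $t/2$, in contrast, the points $s_i=2^i-0.1$ form unbounded chains rooted at $t_2=1$ for every $\delta$. By Theorem \ref{main}, no preassigned gains make the model system FnTSta.

\section{Conclusion}\label{con}
For the class $\mathcal F$, the possibility of FnTSta under the intermittent quantized controller is decided by chains of rest times. This gives constant-gain criteria for large and unbounded delays, exact conditions in the small delay and periodic cases, the order of the admissible variation rate of one long unknown delay, and adaptive FxTSta.

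The necessity statements concern the class and its model system; an individual nonlinear system may behave better. Two questions remain open: an exact criterion for global FnTSta with constant gains for an arbitrary given delay and schedule, and the best constants in Theorem \ref{rate}.

\end{document}
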